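# Subgame-Perfect Strategies for Square Loss Games without Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction under squared Mahalanobis loss and ask for the optimal move after every history. Koolen, Malek and Bartlett found it for the ball, and for the simplex (the Brier game) when the loss matrix satisfies an alignment condition. We remove that condition. For every fixed loss matrix, the exact value-to-go and minimax prediction of the Brier game can be computed in time linear in the horizon. We determine exactly when the minimax prediction is the projection of their linear formula onto the simplex, and give the value-to-go in closed form in that case. This covers all diagonal matrices and all games with three outcomes. When the matrix is part of the input, computing either quantity to high precision is NP-hard. Finally, we answer their question of which outcome sets have a quadratic value-to-go, by a geometric condition that is necessary and sufficient.

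## 1 Introduction

A strategy with optimal worst-case regret need not exploit an opponent's mistakes. A *subgame-perfect* strategy does: after any history, it secures the least regret that can still be guaranteed. Finding one means solving every subgame, and this is rarely tractable.

We consider the square loss games of Koolen, Malek and Bartlett [KMB14]. Fix a symmetric matrix $W\succ0$, and write $\langle x,y\rangle=x^\top W^{-1}y$ and $\|x\|^2=\langle x,x\rangle$. Fix also a horizon $T$ and a compact convex set $\mathcal X\subset\mathbb R^K$. In round $t$ the Learner picks $a_t\in\mathcal X$, and the Adversary answers with $x_t\in\mathcal X$. The regret is
$$\sum_{t=1}^T\tfrac12\|a_t-x_t\|^2-\min_{a\in\mathcal X}\sum_{t=1}^T\tfrac12\|a-x_t\|^2 .$$
The *Brier game* is played on the probability simplex $\triangle$, with vertices $e_1,\dots,e_K$.

The main theorem of [KMB14], their Theorem 4.3, solves every subgame of the Brier game provided that $W$ is *aligned*. Geometrically, this means that $\triangle$ contains its circumcenter. The restriction is severe. A diagonal matrix is aligned only if no diagonal entry exceeds $K/(K-2)$ times the average one, so already $\operatorname{diag}(2,1,\dots,1)$ fails for $K\ge6$. This paper treats all $W$.

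## 2 Outline

The *value-to-go* after $n$ rounds is defined by $V(x_1,\dots,x_T)=-\min_a\sum_t\frac12\|a-x_t\|^2$ and
$$V(x_1,\dots,x_n)=\min_{a\in\mathcal X}\max_{x\in\mathcal X}\ \tfrac12\|a-x\|^2+V(x_1,\dots,x_n,x).$$
The minimizing $a$ is the *minimax prediction*. We write $s=\sum_{t\le n}x_t$ and $\sigma^2=\sum_{t\le n}\|x_t\|^2$. Inequalities between vectors are coordinatewise.

Section 3 expresses $V$ as an explicit quadratic minus a *deficit*. We then prove four results.

1. **Every $W$** (Theorem 4.3). The deficit of the Brier game depends only on the coordinates of $s$ truncated at level $O_W\big((1+\ln\frac{T}{n+1})^2\big)$. This gives an exact algorithm using $O_W(T)$ arithmetic operations. Plain backward induction visits on the order of $T^K$ states.
2. **A closed form** (Theorem 4.4). Projecting the prediction of [KMB14] onto $\triangle$ is subgame-perfect for all horizons if and only if $W$ is *monotone*, a property much weaker than alignment. The deficit is then an explicit sum of squared distances.
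3. **Hardness** (Theorem 4.5). Unless P = NP, no algorithm solves all subgames for all $W$ in time polynomial in the input size, the horizon and the number of bits of precision.
4. **All quadratic games** (Theorems 5.1 and 5.2). We characterize the sets $\mathcal X$ whose value-to-go is quadratic, and solve their games by a single formula. Both games of [KMB14] are special cases.

### 2.1 Related work

Takimoto and Warmuth [TW00] solved the Euclidean ball game and introduced the coefficients $\alpha_n$ used below. The paper [KMB14] added aligned simplices and balls with arbitrary $W$. Its conclusion raises the problem of characterizing the sets with a quadratic value function.

The closest later work is Malek's thesis [Mal17]; see also Bartlett's lectures [Bar17]. For an arbitrary compact outcome set, the minimax regret is $\frac12\rho^2\sum_{t=1}^T\alpha_t$, where $\rho$ is the radius of the smallest enclosing ball. It is attained by shrinking the empirical mean towards the center of that ball. This settles the value at the empty history, which we do not claim as new. That strategy is not subgame-perfect on any unaligned simplex once $T$ is large (Section 4.1). To our knowledge, solutions of all subgames were previously available only for ellipsoids and aligned simplices.

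Our notion of monotonicity comes from parametric linear complementarity problems, where it was studied by Cottle [Cot72], Kaneko [Kan77] and Megiddo [Meg77]. Lemma 4.2(b) adapts Cottle's result on Minkowski matrices to a singular matrix, using the classical least-element argument.

## 3 The One-Round Problem

The first lemma is the usual exchange of minimum and maximum, as in [KMB14]. We write $\mu_P$ for the mean of a distribution $P$.

**Lemma 3.1.** *Let $\mathcal X=\operatorname{conv}\mathcal Y$ with $\mathcal Y$ compact. Then $V=F_n(s)-\sigma^2/2$, where $F_T(s)=\|s\|^2/(2T)$ and*
$$F_n(s)=\max_{P\text{ on }\mathcal Y}\ \mathbb E_PF_{n+1}(s+x)-\tfrac12\|\mu_P\|^2. \tag{1}$$
*The minimax prediction is unique and equals the mean of every maximizing $P$.*

*Proof.* The best action in hindsight is $s/T$, which gives $F_T$. Cancelling $\frac12\|x\|^2$ in the recursion for $V$ gives
$$F_n(s)=\min_{a\in\mathcal X}\max_{x\in\mathcal X}\ \tfrac12\|a\|^2-\langle a,x\rangle+F_{n+1}(s+x).$$
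This defines $F_n$ on all of $\mathbb R^K$. Suppose $F_{n+1}$ is convex, hence continuous. The maximum may then be restricted to $\mathcal Y$, and the minimax theorem gives a saddle point in $(a,P)$. The unique best response to $P$ is $a=\mu_P$. This proves (1) and the last claim. By (1), $F_n$ is again convex. ∎

Define
$$\alpha_T=\frac1T,\qquad \alpha_n=\alpha_{n+1}+\alpha_{n+1}^2,\qquad m_n=\frac1{\alpha_{n+1}}-n\qquad(0\le n<T).$$
Since $1/\alpha_n=1/\alpha_{n+1}-1/(1+\alpha_{n+1})$, we have
$$m_{T-1}=1,\qquad m_{n-1}-m_n=\frac{\alpha_{n+1}}{1+\alpha_{n+1}}.$$
Thus $m_n$ decreases to $1$. It follows that
$$\frac1T\le\alpha_{n+1}\le\frac1{n+1},\qquad 1\le m_n\le1+\ln\frac T{n+1},\qquad m_{T-2}=1+\frac1{T+1}. \tag{2}$$

For a point $c$ and a radius $r$, put
$$Q_n=\frac{\alpha_n}2\|s-nc\|^2-\frac12\sum_{t\le n}\|x_t-c\|^2+\frac{r^2}2\sum_{t=n+1}^T\alpha_t,\qquad b_n(s)=\alpha_{n+1}(s+m_nc).$$
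The *deficit* is $D_n(s)=Q_n-V$. It depends on the history only through $n$ and $s$.

**Lemma 3.2.** *We have $D_T=0$ and*
$$D_n(s)=\min_{P\text{ on }\mathcal Y}\ \tfrac12\|\mu_P-b_n(s)\|^2+\mathbb E_P\Big[\frac{\alpha_{n+1}}2\big(r^2-\|x-c\|^2\big)+D_{n+1}(s+x)\Big]. \tag{3}$$
*The minimizers in (3) are the maximizers in (1).*

*Proof.* By translation invariance we may take $c=0$. Then $Q_T=V$. If the next outcome is $x$, expanding the squares gives
$$\tfrac12\|b_n(s)-x\|^2+Q_{n+1}=Q_n-\frac{\alpha_{n+1}}2\big(r^2-\|x\|^2\big).$$
Equation (1) says that $V=\max_P\mathbb E_P\big[\frac12\|\mu_P-x\|^2+Q_{n+1}-D_{n+1}(s+x)\big]$. Now substitute $\mathbb E\|\mu_P-x\|^2=\mathbb E\|b_n(s)-x\|^2-\|\mu_P-b_n(s)\|^2$. ∎

## 4 Simplex (Brier) Game

Let $\mathcal X=\triangle$, and define
$$L=W-\frac{W\mathbf 1\mathbf 1^\top W}{\mathbf 1^\top W\mathbf 1},\qquad c=\frac{W\mathbf 1}{\mathbf 1^\top W\mathbf 1}+\frac12L\operatorname{diag}(W^{-1}).$$
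The matrix $L$ is positive semidefinite, its kernel is spanned by $\mathbf 1$, and
$$\langle Lv,z\rangle=v^\top z\qquad\text{whenever }\mathbf 1^\top z=0. \tag{4}$$
We have $\mathbf 1^\top c=1$, and $W^{-1}c-\frac12\operatorname{diag}(W^{-1})$ is a multiple of $\mathbf 1$. So all vertices lie at the same distance $r$ from $c$, and $c$ is the circumcenter. We use this $c$ and $r$ in $Q_n$ and $b_n$.

In this notation, alignment means $c\ge0$. Theorem 4.3 of [KMB14] says that in that case $V=Q_n$ and the minimax prediction is $b_n(s)$.

Without alignment, $b_n(s)$ can leave the simplex. We therefore begin with two lemmas about the projection $\Pi$ onto $\triangle$ in the norm $\|\cdot\|$. For $y$ with $\mathbf 1^\top y>0$, let
$$\varphi(y)=\min\{\tfrac12\|z\|^2:\ \mathbf 1^\top z=0,\ y+z\ge0\}.$$
This is half the squared distance from $y$ to $(\mathbf 1^\top y)\triangle$. It is homogeneous of degree two and nonincreasing in each coordinate.

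**Lemma 4.1.** *If $\mathbf 1^\top y>0$, there is a unique vector $\lambda=\lambda(y)$ with*
$$\lambda\ge0,\qquad y+L\lambda\ge0,\qquad\lambda^\top(y+L\lambda)=0. \tag{5}$$
*The minimizer defining $\varphi(y)$ is $L\lambda(y)$. Moreover,*
$$0\le\varphi(y)-\varphi(y+e_i)\le\lambda_i(y), \tag{6}$$
*and the first inequality is strict if $\lambda_i(y)>0$.*

*Proof.* The Karush–Kuhn–Tucker conditions are $z=L\lambda$ together with (5). The minimizer $z$ is unique, so $\lambda$ is determined up to a multiple of $\mathbf 1$. Since $y+z\ne0$, the smallest coordinate of $\lambda$ is $0$. Hence $z$ determines $\lambda$.

Let $z'$ be the minimizer for $y+e_i$. By convexity, (4) and (5),
$$\varphi(y+e_i)-\varphi(y)\ge\langle z,z'-z\rangle=\lambda^\top(z'+y)\ge-\lambda_i.$$
If $\varphi(y+e_i)=\varphi(y)$, then $z'=z$, and so $\lambda(y+e_i)=\lambda(y)$. As $(y+e_i+z)_i\ge1$, complementarity forces $\lambda_i=0$. ∎

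Call $W$ **monotone** if, for every $s\ge0$, each coordinate of $\lambda(s+mc)$ is nondecreasing in $m>0$.

**Lemma 4.2.** *The matrix $W$ is monotone in each of the following cases:*

*(a) $W$ is aligned;*

*(b) $L_{ij}\le0$ for all $i\ne j$, which holds for every diagonal $W$;*

*(c) $K=3$.*

Condition (b) says that the simplex has no obtuse dihedral angle.

*Proof.* (a) Here $\lambda(s+mc)=0$.

(b) Let $0<m'\le m$ and $\theta=m'/m$. Put $y=s+m'c$, $\lambda=\lambda(y)$ and $\bar\lambda=\theta\lambda(s+mc)$. Then
$$y+L\bar\lambda=(1-\theta)s+\theta\big(s+mc+L\lambda(s+mc)\big)\ge0.$$
Let $u=(\lambda-\bar\lambda)_+$. Where $u_i>0$ we have $\lambda_i>0$, so $(y+L\lambda)_i=0$ and $(L(\lambda-\bar\lambda))_i\le0$. The sign condition on $L$ now gives
$$u^\top Lu\le u^\top L(\lambda-\bar\lambda)\le0.$$
Thus $u$ is constant. It vanishes at a zero coordinate of $\lambda$, so $u=0$. Hence $\lambda\le\bar\lambda\le\lambda(s+mc)$.

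(c) An unaligned triangle is obtuse, say at $e_3$, and then $c_3<0<c_1,c_2$. For $y=s+mc$ we claim that $\lambda(y)=(-y_3)_+e_3/L_{33}$, which is nondecreasing in $m$.

If $y_3\ge0$, then $y\ge0$ and the claim holds. Otherwise we must show that $y-y_3Le_3/L_{33}\ge0$. By (4), this linear map of $y$ acts on the plane of the triangle as the orthogonal projection onto the line through $e_1$ and $e_2$. It sends $e_1,e_2,e_3$ and $c$ into the segment $[e_1,e_2]$. It therefore sends $s+mc$ to a nonnegative vector. ∎

### 4.1 Minimax Analysis for Every Loss Matrix

By Lemma 3.2 with $\mathcal Y=\{e_1,\dots,e_K\}$, the value-to-go is $Q_n-D_n(s)$, where
$$D_n(s)=\min_{p\in\triangle}\ \tfrac12\|p-b_n(s)\|^2+p^\top d,\qquad d_i=D_{n+1}(s+e_i). \tag{7}$$
The unique minimizer is both the minimax prediction and the maximin distribution on the vertices. The next theorem shows that this recursion has few distinct states. Put $\omega=\max_i\sqrt{L_{ii}}$ and
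$$\kappa=1+\max_i|c_i|+2\omega\sqrt{2\varphi(c)}+K\omega^2\varphi(c),\qquad \ell_n=\lceil\kappa m_n^2\rceil.$$

**Theorem 4.3.** *Let $W\succ0$ be arbitrary, let $n<T$, and let $s\in n\triangle$.*

1. *We have $0\le D_n(s)\le\alpha_nm_n^2\varphi(c)$. If $b_n(s)\ge0$, then $D_n(s)=0$ and the minimax prediction is $b_n(s)$.*
2. *$D_n(s)$ depends on $s$ only through the truncated vector $(\min\{s_i,\ell_n\})_{i\le K}$.*
3. *After any history, the exact value-to-go and both optimal moves can be computed with $O_W(T)$ arithmetic operations. If all outcomes are vertices, then $O_W(T)$ operations suffice for the entire game.*

*Proof.* Write $\alpha=\alpha_{n+1}$, $m=m_n$ and $y=s+mc$. Parts 1 and 2 are proved by backward induction from $D_T=0$.

*Part 1.* Nonnegativity is clear from (7). By induction, and since $m_t$ decreases,
$$0\le d_i\le\alpha m^2\varphi(c). \tag{8}$$
Take $p=\Pi(\alpha y)$ and use $\varphi(y)\le\varphi(mc)=m^2\varphi(c)$. This gives $D_n(s)\le(\alpha^2+\alpha)m^2\varphi(c)$, as required.

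If $y\ge0$, then $s+e_i+m'c\ge0$ for all $0\le m'\le m$. So $d=0$ by induction, and $p=b_n(s)$ attains the value $0$.

*Part 2.* Substituting $p=\alpha(y+z)$ in (7) gives
$$D_n(s)=\alpha\,y^\top d+\min_{z\in Z}\Big\{\frac{\alpha^2}2\|z\|^2+\alpha\,z^\top d\Big\},\qquad Z=\{z:\mathbf 1^\top z=0,\ y+z\ge0\}. \tag{9}$$
By (4), the minimizer $z$ is the projection of $-Ld/\alpha$ onto $Z$. The set $Z$ contains $z_0=mL\lambda(c)$, whose norm is $m\sqrt{2\varphi(c)}$. Projections are nonexpansive and $\|Le_i\|^2=L_{ii}$, so (8) gives
$$\|z\|\le2\|z_0\|+\|Ld\|/\alpha\le m^2\big(2\sqrt{2\varphi(c)}+K\omega\varphi(c)\big).$$
Also $|z_i|=|\langle Le_i,z\rangle|\le\omega\|z\|$.

Let $H=\{i:s_i\ge\ell_n\}$. By the choice of $\kappa$, we have $y_i+z_i>0$ for every $i\in H$. By convexity, deleting the constraints indexed by $H$ does not change the minimum in (9).

Now let $s'\in n\triangle$ have the same truncation as $s$. The levels $\ell_t$ are nonincreasing, so the induction hypothesis shows two things: $s$ and $s'$ give the same vector $d$, and $d$ is constant on $H$. The vectors $s$ and $s'$ agree outside $H$ and have the same total mass on $H$. Hence $y^\top d$ is the same for both. The remaining constraints in (9) are also the same, so $D_n(s')=D_n(s)$.

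*Part 3.* Started at $s$, the recursion (7) visits only states $s+k$ with $k$ a nonnegative integer vector. At time $t$, each truncated coordinate of such a state takes at most $\ell_t+1\le3\kappa m_t^2$ values. By part 2 it suffices to keep one representative of each truncated state. By (2), the size of the resulting table is at most
$$(3\kappa)^K\sum_{j=1}^T\Big(1+\ln\frac Tj\Big)^{2K}\le(3\kappa)^K\,T\int_0^1(1-\ln u)^{2K}\,du\le e\,(3\kappa)^K(2K)!\;T.$$
Each entry is a strictly convex quadratic program in $K$ variables, which can be solved exactly by trying every support. When all outcomes are vertices, the table built at $s=0$ serves for every round. ∎

Part 1 shows how optimal play differs from the smallest-ball strategy. Once every coordinate of $s$ is large enough, the unique minimax prediction shrinks the empirical mean towards the circumcenter, even when that point lies outside $\triangle$. The center of the smallest enclosing ball always lies in $\triangle$.

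### 4.2 The Solution in Closed Form

For monotone matrices no table is needed.

**Theorem 4.4.** *If $W$ is monotone, then for every horizon and every history of length $n<T$,*
$$V=Q_n-\sum_{t=n}^{T-1}\alpha_{t+1}^2\,\varphi(s+m_tc), \tag{10}$$
*and the minimax prediction and the maximin distribution both equal*
$$\Pi\big(\alpha_{n+1}s+(1-n\alpha_{n+1})c\big). \tag{11}$$
*Conversely, if $W$ is not monotone, then for every sufficiently large $T$ there is a history at which (11) is not minimax.*

*Proof.* Write $\alpha=\alpha_{n+1}$, $y=s+m_nc$ and $\lambda=\lambda(y)$. The point (11) is $p=\alpha(y+L\lambda)$. By (4), the derivative of the objective in (7) at $p$, in a direction $z$ with $\mathbf 1^\top z=0$, is $(\alpha\lambda+d)^\top z$. Therefore
$$p\text{ solves (7)}\iff\text{every }i\text{ with }p_i>0\text{ minimizes }\alpha\lambda_i+d_i. \tag{12}$$

Let $G_n(s)$ be the sum in (10). It is defined for all $s\ge0$, and $G_T=0$. Assume inductively that $D_{n+1}=G_{n+1}$ on $(n+1)\triangle$, so that $d_i=G_{n+1}(s+e_i)$. By (6), monotonicity and $\alpha_{t+1}^2=\alpha_t-\alpha_{t+1}$,
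$$0\le G_{n+1}(s)-d_i\le\sum_{t=n+1}^{T-1}\alpha_{t+1}^2\,\lambda_i(s+m_tc)\le(\alpha-\alpha_T)\lambda_i.$$
Hence $\alpha\lambda_i+d_i\ge G_{n+1}(s)$ for every $i$. If $p_i>0$, then $\lambda_i=0$, and the same display gives $d_i=G_{n+1}(s)$. By (12), $p$ is optimal, and
$$D_n(s)=\alpha^2\varphi(y)+G_{n+1}(s)=G_n(s).$$

The converse is proved in Appendix A. ∎

After $O(T)$ work to find the $\alpha_n$, this strategy costs one projection per round. For $W=\operatorname{diag}(w)$ the projection has coordinates $(b_n(s)_i-\nu w_i)_+$, and the normalizing constant $\nu$ is found by sorting in $O(K\log K)$ time. For aligned $W$, the sum in (10) vanishes and the projection has no effect, which recovers the theorem of [KMB14].

### 4.3 Dependence on the Loss Matrix

The constant in Theorem 4.3 is very large. The next result rules out a fully polynomial algorithm for general $W$.

**Theorem 4.5.** *Consider an algorithm whose input is a rational $W\succ0$, a horizon $T$, a history of vertices and an integer $k$. Suppose it outputs the value-to-go, or the minimax prediction, to within $2^{-k}$. Unless P = NP, its running time is not polynomial in $T$, $k$ and the bit length of $W$.*

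The proof is a reduction from Subset Sum and is given in Appendix A.

## 5 Quadratic Games

We now allow any compact convex $\mathcal X$ with more than one point, and we work inside its affine hull. Translating $\mathcal X$ changes $F_n$ only by a shift of its argument and an affine function, so we may place the origin freely.

Call $\mathcal X$ **balanced** if, for some choice of origin in its affine hull, there are a self-adjoint operator $M\succeq I$ and a number $r>0$ with the following two properties.

* **(B1)** Every $\mu\in\mathcal X$ is the mean of a distribution on $\{x\in\mathcal X:\ \langle x,Mx\rangle=r^2,\ x-\mu\in\ker(M-I)\}$.
* **(B2)** $(I+\tau M)^{-1}\mathcal X\subseteq\mathcal X$ for every $\tau\ge0$.

Condition (B1) says that $\mathcal X$ lies in the ellipsoid $\langle x,Mx\rangle\le r^2$, and that each slice of $\mathcal X$ parallel to the longest axes is the convex hull of points on the ellipsoid's surface. Condition (B2) extends alignment. For $M=I$ it says exactly that $0\in\mathcal X$.

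### 5.1 Minimax Analysis of Balanced Games

**Theorem 5.1.** *Let $\mathcal X$ be balanced, and put*
$$R_t=(I+\alpha_tM)^{-1},\qquad A_n=\Big(TI-\sum_{t=n+1}^TR_t\Big)^{-1}.$$
*Then*
$$V=\frac12\langle s,A_ns\rangle-\frac12\sigma^2+\frac{r^2}2\sum_{t=n+1}^T\alpha_t.$$
*The minimax prediction is $a^*=R_{n+1}A_ns$, and the distribution in (B1) with mean $a^*$ is maximin.*

*Proof.* We first check that $a^*\in\mathcal X$. For $n=0$ we have $a^*=0$, which lies in $\mathcal X$ by letting $\tau\to\infty$ in (B2). For $0<n<T$, let $\bar R$ be the average of $R_{n+1},\dots,R_T$. By (B2) and convexity, $\bar R$ maps $\mathcal X$ into itself. So does the convex combination
$$nA_n=\frac nT\sum_{k\ge0}\Big(1-\frac nT\Big)^k\bar R^k.$$
Hence $a^*=R_{n+1}(nA_n)(s/n)\in\mathcal X$.

All the operators here are functions of $M$, so they commute. The eigenvalue of $A_n$ is a nonincreasing function of the corresponding eigenvalue of $M$, and it equals $\alpha_n$ when the latter is $1$. Thus $B=\alpha_{n+1}M-A_{n+1}$ is positive semidefinite and vanishes on $\ker(M-I)$. From $A_n^{-1}=A_{n+1}^{-1}-R_{n+1}$ we obtain
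$$(I+B)R_{n+1}A_n=A_{n+1},\qquad A_{n+1}(I+R_{n+1}A_n)=A_n.$$

The claimed formula for $V$ holds at time $T$. Assume it holds at time $n+1$. The two identities above give
$$\begin{aligned}\tfrac12\|a^*\|^2-\langle a^*,x\rangle+F_{n+1}(s+x)={}&\frac12\langle s,A_ns\rangle+\frac{r^2}2\sum_{t=n+1}^T\alpha_t\\&-\frac12\langle x-a^*,B(x-a^*)\rangle-\frac{\alpha_{n+1}}2\big(r^2-\langle x,Mx\rangle\big).\end{aligned}$$
Both subtracted terms are nonnegative on $\mathcal X$. Both vanish on the support of the distribution in (B1) with mean $a^*$. The best response to that distribution is $a^*$, so we have a saddle point with the claimed value. ∎

### 5.2 There Are No Other Quadratic Games

**Theorem 5.2.** *The following are equivalent.*

*(a) For all $T$ and $n\le T$, $F_n$ agrees on $n\mathcal X$ with a polynomial of degree at most two.*

*(b) For all $T$ and $n<T$, the minimax prediction is an affine function of $s\in n\mathcal X$.*

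*(c) $\mathcal X$ is balanced.*

*Moreover, (c) follows as soon as (a) or (b) holds at $n=T-1$ for infinitely many $T$.*

*Proof.* Theorem 5.1 shows that (c) implies (a) and (b). It remains to prove the last claim. Below, $n=T-1$ runs through the given infinite set.

*The last round.* For $\mu\in\mathcal X$ let $h(\mu)=\max\{\mathbb E_P\|x\|^2:\mu_P=\mu\}$, with $P$ supported on $\mathcal X$. The graph of $h$ is the upper boundary of the compact set $\operatorname{conv}\{(x,\|x\|^2):x\in\mathcal X\}$. So the maximum is attained, and $h$ is concave and upper semicontinuous.

Put $f=\frac12(\|\cdot\|^2-h)$ on $\mathcal X$ and $f=+\infty$ elsewhere. Then $f$ is closed and convex, and on $\mathcal X$ it is bounded and nonpositive. Equation (1) becomes
$$T\,F_n(ny)=\frac{n^2+n}2\|y\|^2-\min_\mu\Big\{\frac n2\|y-\mu\|^2+f(\mu)\Big\}.$$
The minimizer $\pi_n(y)$ is the minimax prediction. The minimum is a Moreau envelope of $f$. Hence $\pi_n$ is continuous, and the gradient of the minimum is $n(y-\pi_n(y))$ [Roc70, Theorem 31.5]. Under either hypothesis, $\pi_n$ therefore agrees on $\mathcal X$ with an affine map, which we also call $\pi_n$.

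*The function $f$ is quadratic.* Comparing with $\mu=y$ shows that $\|y-\pi_n(y)\|^2=O(1/n)$ uniformly on $\mathcal X$. So the affine maps $\pi_n$ tend to the identity. For large $n$ they are invertible, and $O_n=\pi_n(\operatorname{int}\mathcal X)$ is an open convex subset of $\mathcal X$. Every compact subset of $\operatorname{int}\mathcal X$ lies in $O_n$ for all large $n$.

For $\mu\in O_n$, the optimality condition says that $n(\pi_n^{-1}(\mu)-\mu)$ is a subgradient of $f$ at $\mu$. This expression is affine in $\mu$. Integrating along segments shows that $f$ is a quadratic polynomial on $O_n$. These polynomials agree on a common ball, so $f$ is a single polynomial on $\operatorname{int}\mathcal X$. A closed convex function is continuous along segments in its domain [Roc70, Corollary 7.5.1], so the same formula holds on all of $\mathcal X$.

Since $h$ is concave, the Hessian $M$ of $f$ satisfies $M\succeq I$. Note that $-2f(\mu)$ is the largest variance of a distribution with mean $\mu$, so it does not depend on the origin. Move the origin to the minimizer of the polynomial. Then
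$$f(\mu)=\tfrac12\big(\langle\mu,M\mu\rangle-r^2\big),\qquad h(\mu)=r^2-\langle\mu,(M-I)\mu\rangle .$$
Here $r>0$, because some distribution on $\mathcal X$ has positive variance.

*Property (B1).* Let $P$ attain $h(\mu)$. Then
$$h(\mu)=\mathbb E\|x\|^2\le\mathbb E\,h(x)=h(\mu)-\mathbb E\langle x-\mu,(M-I)(x-\mu)\rangle\le h(\mu).$$
Both inequalities are equalities. The first gives $\langle x,Mx\rangle=r^2$ almost surely. The second gives $x-\mu\in\ker(M-I)$ almost surely.

*Property (B2).* For large $n$ and interior $y$, the point $\pi_n(y)$ is interior, so $n(y-\pi_n(y))=M\pi_n(y)$. Thus $\pi_n=(I+M/n)^{-1}$, and this map sends $\mathcal X$ into itself. Given $\tau>0$, choose such an $n$ with $\theta=1/(n\tau)<1$. Then
$$(I+\tau M)^{-1}=\theta\sum_{k\ge0}(1-\theta)^k\pi_n^{k+1}$$
also maps $\mathcal X$ into itself. ∎

**Corollary 5.3.** *A polytope has a quadratic value-to-go for all horizons if and only if its vertices lie on a sphere, in the norm $\|\cdot\|$, whose center belongs to the polytope.*

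*Proof.* Such a polytope is balanced with $M=I$. Conversely, the maximum defining $h$ can be restricted to the vertices, so $h$ is piecewise affine. If it is also quadratic, then $M=I$. Now (B1) puts the vertices on a sphere, and (B2) puts its center in the polytope. ∎

So alignment is necessary for the Brier game to be quadratic at all horizons. The $\ell_1$ ball is quadratic exactly when $W^{-1}$ has constant diagonal, a larger class than the case $W=I$ named in the conclusion of [KMB14].

There are also balanced sets that are neither polytopes nor ellipsoids. In orthonormal coordinates, take an ellipsoid $\sum_iM_ix_i^2\le r^2$ with $1=M_1\le M_i$. Impose $(x_2,x_3,\dots)\in C$, where $C$ is any nonempty closed convex set that is preserved by shrinking coordinates towards zero. Chords parallel to the first axis verify (B1), and (B2) is immediate.

## 6 Conclusion

Alignment is exactly the condition under which the Brier game is quadratic, but it is not needed for solving the game. Every fixed loss matrix admits an exact algorithm that is linear in the horizon, and every monotone matrix admits a closed form.

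Two questions remain. Theorem 4.5 uses exponentially small errors, so it leaves open whether inverse-polynomial accuracy is achievable in polynomial time for all $W$. We also do not know whether Theorem 4.3 extends from simplices to all polytopes.

## A Proofs

### Proof of the converse in Theorem 4.4

For a proper subset $J$ of the coordinates, $L_{JJ}$ is positive definite. Given $s\ge0$, put
$$u(m)=-L_{JJ}^{-1}(s_J+mc_J).$$
The set of $m>0$ for which $u(m)$, padded with zeros, solves (5) for $y=s+mc$ is a relatively closed interval. As $J$ varies, these intervals cover $(0,\infty)$. So $\lambda(s+mc)$ is continuous and piecewise affine in $m$.

Suppose $W$ is not monotone. Then there are $s$, $J$ and $\bar m>0$ such that all coordinates of $u(\bar m)$ are positive and some coordinate of $u$ has negative slope. After a small perturbation of $s_J\ge0$, exactly one coordinate $j$ reaches zero first as $m$ increases from $\bar m$. After rescaling $s_J$, this happens at $m=1$. Thus $u_j$ is strictly decreasing, $u_j(1)=0$, and $u_i(1)>0$ for $i\in J\setminus\{j\}$.

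Let $T$ be large and $\epsilon=1/(T+1)$, so that $m_{T-2}=1+\epsilon$. Define $s'\in(T-2)\triangle$ by setting $s'_J=(1+\epsilon/2)s_J$ and spreading the remaining mass evenly outside $J$. The function corresponding to $s'$ is
$$\tilde u(m)=(1+\epsilon/2)\,u\Big(\frac m{1+\epsilon/2}\Big).$$
All coordinates of $\tilde u(1)$ are positive, while $\tilde u_j(1+\epsilon)<0$.

Take $m\in\{1,1+\epsilon\}$ and $y=s'+mc$, and consider the system (5) with $(y_J,L_{JJ})$ in place of $(y,L)$. Since $L_{JJ}\succ0$, its solution is unique and continuous in the data. It therefore tends to $u(1)$ as $T\to\infty$. The coordinates of $y$ outside $J$ tend to infinity. So padding this solution with zeros gives $\lambda(y)$, and $y+L\lambda(y)$ is positive outside $J$. Fix $k\notin J$.

For $m=1$ the solution is $\tilde u(1)$, so $\lambda_j(s'+c)>0=\lambda_k(s'+c)$. By (7), at the state $s'$ we have $d_i=\varphi(s'+c+e_i)/T^2$. Lemma 4.1 then gives $d_j<d_k$.

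For $m=1+\epsilon$ the solution is positive on $J\setminus\{j\}$, so $y+L\lambda$ vanishes there. It cannot also vanish at $j$, since the solution would then be $\tilde u(1+\epsilon)$, which has a negative coordinate. Hence the point (11) has $p_j,p_k>0$ and $\lambda_j=\lambda_k=0$. Since $d_j<d_k$, criterion (12) fails. ∎

### Proof of Theorem 4.5

It suffices to treat the value-to-go. Indeed, suppose we can compute minimax predictions accurately. At each step, play the vertex with the largest computed probability. This vertex lies in the support of the maximin distribution, so it attains the maximum in the recursion for $V$. Adding the losses along this path to the terminal value gives $V$, at the cost of polynomially many extra bits of precision.

We may also replace the Brier game by the Euclidean game on $\operatorname{conv}\mathcal Y$, for any finite set $\mathcal Y$ of rational points. Let $G$ be their Gram matrix. The linear map sending $e_i$ to the $i$th point carries the simplex game with loss $\frac12(a-x)^\top G(a-x)$ onto the game on $\operatorname{conv}\mathcal Y$, and it preserves all losses. Taking $W^{-1}=G+\epsilon I$ increases each loss by at most $\epsilon$, and so changes $V$ by at most $T\epsilon$.

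**The instance.** Take a Subset Sum instance with positive integers $z_1,\dots,z_N$, total $S$, and target $z_*\in\{1,\dots,S\}$. Put
$$\delta=\frac1{2S},\qquad w_i=\delta z_i,\qquad\beta=\delta z_*.$$
Then $\sum_iw_i=\frac12$. We use two parameters, $\eta>0$ and $\theta_0\in[-1,1]$, and we set $\theta_1=\dots=\theta_N=1$. Below, $O(\cdot)$ hides factors polynomial in $N$ only, and $\eta$ is assumed smaller than a suitable inverse polynomial in $N$.

Let $f_0,\dots,f_N$ be the standard basis of $\mathbb R^{N+1}$. Define
$$g_0=f_0,\qquad g_i=f_i+w_if_0\quad(1\le i\le N),\qquad g_{N+1}=0.$$
These points are affinely independent. Their circumcenter is $o=\sum_{i=0}^N\gamma_ig_i$, where
$$\gamma_i=\tfrac12(1-w_i+w_i^2)\quad(i\ge1),\qquad\gamma_0=\tfrac12-\sum_{i\ge1}w_i\gamma_i,$$
as one checks from $2\langle o,g_i\rangle=\|g_i\|^2$. All $\gamma_i$ lie in $[\frac14,\frac12]$, and $\|o\|^2\le(N+1)/4$.

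Set $n=4(N+1)$ and $T=5(N+1)$. Let $\mathcal Y\subset\mathbb R\times\mathbb R^{N+1}$ consist of the points $(\pm1,g_i)$, which we say have *label* $i$, and the extra point
$$v=\Big(0,\ -\frac1n\Big(o+\eta\sum_{i=0}^N\theta_ig_i\Big)\Big).$$
The labelled points are the vertices of a prism. The history consists of $n$ copies of $v$.

Apply Lemma 3.2 with $c=(0,o)$ and $r^2=1+\|o\|^2$. The labelled points lie at distance $r$ from $c$, and $r^2-\|v-c\|^2\ge\frac12$. So all deficits are nonnegative, and putting mass $\rho$ on $v$ costs at least $\rho/(4T)$ in (3).

Call a state at time $t\ge n$ *regular* if only labelled points have been played since the given history. Let $k_i$ count the occurrences of label $i$. At a regular state, the first component of $b_t$ lies in $[-1,1]$. Its second component is $\sum_{i=0}^Np_ig_i$, where
$$p_i=\alpha_{t+1}\big(k_i+(m_t-1)\gamma_i-\eta\theta_i\big). \tag{13}$$
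By (2), $p_{N+1}:=1-\sum_{i\le N}p_i\ge\frac12$. In the $N$ rounds with $n\le t\le T-2$, (2) also gives $p_i\ge1/(8T^2)$ for all $i$. In those rounds $b_t$ lies in the prism, and $p$ is a distribution on labels.

**The last round.** At $t=T-1$ we have $p_i=(k_i-\eta\theta_i)/T$. Let $U=\{i\in\{0,\dots,N\}:k_i=0\}$, and write a displacement of the second component as $(\eta/T)\sum_{i\le N}\xi_ig_i$. Keep at first only the prism constraints indexed by $U$. Half the squared distance from $b_{T-1}$ is then $(\eta/T)^2\chi_U(\theta_0)$, where
$$\chi_U(\theta_0)=\min\Big\{\frac12\sum_{i\ge1}\xi_i^2+\frac12\Big(\xi_0+\sum_{i\ge1}w_i\xi_i\Big)^2:\ \xi_i\ge\theta_i\text{ for }i\in U\Big\}.$$
After minimizing over $\xi_0$, the objective is increasing in each $\xi_i\ge1$. So $\xi_i=1$ on $U'=U\setminus\{0\}$. Writing $w(U')=\sum_{i\in U'}w_i$ and minimizing over the free coordinates gives
$$\chi_U(\theta_0)=\frac{|U'|}2+\mathbb 1\{0\in U\}\,\frac{\big(\theta_0+w(U')\big)_+^2}{2\big(1+\sum_{i\ge1,\,i\notin U}w_i^2\big)}. \tag{14}$$
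The minimizer has all $|\xi_i|\le1$, so for small $\eta$ it satisfies the omitted constraints. Thus the distance $\Delta$ from $b_{T-1}$ to the prism satisfies $\frac12\Delta^2=(\eta/T)^2\chi_U(\theta_0)$, and $\Delta=O(\eta)$.

A distribution with mass $\rho$ on $v$ has its mean within $\rho\operatorname{diam}\mathcal Y$ of the prism. Its cost in (3) is therefore at least
$$\tfrac12\Delta^2-\rho\,\Delta\operatorname{diam}\mathcal Y+\frac\rho{4T}\ \ge\ \tfrac12\Delta^2.$$
Hence $D_{T-1}=(\eta/T)^2\chi_U(\theta_0)$ at every regular state.

**The earlier rounds.** Let $\bar D_t$ be the expectation of $(\eta/T)^2\chi_U(\theta_0)$ when the remaining labels up to time $T-1$ are drawn according to (13). Then $0\le\bar D_t\le O(\eta^2)$. We claim that at regular states
$$\bar D_t-(T-1-t)\,O(\eta^4)\le D_t\le\bar D_t. \tag{15}$$
We use backward induction. For the upper bound, choose a distribution on the labelled points with mean $b_t$. Its label distribution is $p$, by affine independence.

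For the lower bound, let $P$ have mean $\mu$, mass $\rho$ on $v$, and mass $q_i$ on label $i$. The second component of $\mu-b_t-\rho v$ is $\sum_{i\le N}(q_i-p_i)g_i$. The inverse of the matrix $(g_0,\dots,g_N)$ has entries in $[-1,1]$. Therefore
$$\sum_{i\le N+1}|q_i-p_i|\le O\big(\|\mu-b_t\|+\rho\big).$$
Use the induction hypothesis after a labelled point, and $D_{t+1}\ge0$ after $v$. The cost of $P$ in (3) is at least
$$\bar D_t-(T-2-t)\,O(\eta^4)+\Big[\tfrac12\|\mu-b_t\|^2+\frac\rho{4T}-O(\eta^2)\big(\|\mu-b_t\|+\rho\big)\Big].$$
The bracket is at least $-O(\eta^4)$, uniformly in $t$. This proves (15).

Let $\nu$ be the law of $U$ when the labels are drawn according to (13) with $\eta=0$. It does not depend on $\theta_0$, and it is within $O(\eta)$ of the actual law in total variation. Hence
$$D_n(nv)=\Big(\frac\eta T\Big)^2\big(\Phi(\theta_0)+O(\eta)\big),\qquad\Phi=\sum_U\nu(U)\,\chi_U. \tag{16}$$
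Every $U$ containing $0$ has $\nu(U)\ge(8T^2)^{-N}$. To see this, draw each label in $\{1,\dots,N\}\setminus U$ once, and draw label $N+1$ in the other rounds.

**Reading off the answer.** Take the third finite difference of $\Phi$ at the points
$$-\beta-\delta,\qquad-\beta-\delta/2,\qquad-\beta,\qquad-\beta+\delta/2,$$
all of which lie in $[-1,1]$. Both $\beta$ and $w(U')$ are multiples of $\delta$. If $w(U')\ne\beta$, then $(\theta_0+w(U'))_+^2$ is a polynomial of degree at most two on this range, and its third difference is $0$. If $w(U')=\beta$, its third difference is $\delta^2/4$.

By (14), the third difference of $\Phi$ is therefore $0$ if the Subset Sum instance has no solution. Otherwise it is at least $(8T^2)^{-N}\delta^2/16$.

Choose $\eta$ with polynomially many bits so that the error in (16) is less than a hundredth of this gap. The quantity $Q_n$ can be evaluated to polynomially many bits in polynomial time, since each step of the recursion for $\alpha_t$ multiplies a rounding error by at most $3$. Since $D_n=Q_n-V$, four evaluations of $V$ to polynomially many bits decide the instance. Subset Sum is NP-complete, which proves the theorem. ∎
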